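\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\title{\uppercase{Cross-Validation Bounds the Error of Surrogate Models for Tame Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a surrogate model is usually assessed by leave-one-out cross-validation. The standard justifications of this practice require a random design or a random function. In a computer experiment the function is fixed, and the design is often built from the very residuals that are later used to validate the model.

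We prove that cross-validation is reliable without any randomness when the function is \emph{tame}, that is, continuous and definable in a polynomially bounded o-minimal structure. This covers all continuous semialgebraic and globally subanalytic functions, whatever their singularities. We first give an a posteriori error bound for every surrogate and every sufficiently fine design. We deduce that the largest leave-one-out residual of a Mat\'ern kernel machine bounds its true uniform error, up to a constant, simultaneously over all sufficiently fine graded designs, all ranges and all convex losses. This fails in every o-minimal structure that is not polynomially bounded. We also find the correct normalization of the Universal Prediction (UP) variance, and we show that a sequential design driven by this variance matches, up to constants, the best isotropic local refinement chosen with full knowledge of the function.
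\end{abstract}

\textbf{keywords} Surrogate models, Cross-validation, Design of experiments, A posteriori error bounds, O-minimal structures

\section{Introduction}

Let $s$ be an expensive deterministic function, and let $\hat s_n$ be a surrogate built from $n$ of its values. The user needs to know how large $s-\hat s_n$ is and where it is large. As test points are costly, the usual answer comes from the leave-one-out (LOO) sub-models $\hat s_{n,-i}$. Many sequential designs also use these sub-models to choose the next point \cite{jin,kleijnen}. Ben Salem, Roustant, Gamboa and Tomaso \cite{up} made this into a general method. Their UP distribution is a weighted empirical distribution of the sub-model predictions, and it replaces the Gaussian posterior in refinement, optimization and inversion.

The method rests on a hypothesis that is stated in \cite{up} but not proved: cross-validation errors reflect the errors of the master model. The convergence theorem of \cite{up} does not address this point, since it relies on an added distance penalty. The hypothesis cannot hold for all functions, because a narrow peak can lie between the design points. It is not clear even for one fixed function and large $n$. A semialgebraic function can have features that are thinner than the spacing of the design for every $n$, and an adaptive design stops refining exactly where the residuals happen to be small.

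Existing guarantees are of three kinds. For independent random design points, there are concentration and coverage results for LOO \cite{bartel,barber}. For fixed designs, LOO has been analyzed on average over a Gaussian process \cite{bachoc,pronzato}. For a fixed function and deterministic designs, Karvonen et al.\ \cite{karvonen} show, under smoothness assumptions, that kriging intervals with a maximum likelihood variance are too narrow by at most about $\sqrt n$. Naslidnyk et al.\ \cite{naslidnyk} study the cross-validated variance for the Brownian kernel. In related fields, unseen features are excluded by a saturation assumption \cite{dorfler}, a self-similarity condition \cite{gine} or a cone condition \cite{choi}. The closest result in spirit is that of Plaskota, Wasilkowski and Zhao \cite{pwz}, who obtain optimal asymptotic rates by adaptive sampling for piecewise smooth functions of one variable. A priori approximation rates for definable functions are given in \cite{bareilles}.

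Here we prove the hypothesis of \cite{up}, as an upper bound up to a constant, for all tame functions in any dimension. For kriging with a Mat\'ern kernel of any smoothness, the result reads
\begin{equation}\label{eq:main}
 \sup_x|s(x)-\hat s_n(x)|\le C\max_{1\le i\le n}|\hat s_{n,-i}(x_i)-s(x_i)| .
\end{equation}
It holds on every sufficiently fine design whose spacing varies slowly, however that design was chosen. There is no logarithmic loss, and $s$ need not belong to the native space of the kernel. The reason is geometric. A feature of a tame function that is too thin to be seen belongs to a connected family of features that are at least as high and that reach a fixed width. Somewhere along this family the width equals the local spacing of the design, and there the data reveal it.

Section \ref{sec:back} fixes the notation. Section \ref{sec:univ} gives the bound that holds for all surrogates and designs. Section \ref{sec:krig} contains \eqref{eq:main}, its local and mean square versions, and the calibration of the UP variance. Section \ref{sec:ref} treats sequential refinement, and Section \ref{sec:opt} optimization and inversion. Section \ref{sec:conc} states the limits of the results. The proofs are gathered in Section \ref{sec:proofs}.

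\section{Background and notations}\label{sec:back}

\subsection{General notation}

The domain is $\X=[0,1]^p$. We write $|x|$ for the maximum norm, $B(x,a)$ for its closed balls, $\|x\|_2$ for the Euclidean norm, and $\|g\|_S=\sup_S|g|$. Cubes are closed, axis-parallel and of positive side. A set is \emph{$\delta$-dense} in a cube $Q$ of side $u$ if it meets every subcube of $Q$ of side $\delta u$.

A design is a set $X=\{x_1,\dots,x_n\}\subset\X$ of $n\ge2$ distinct points, with responses $y_i=s(x_i)$. We set
\[
 d_X(x)=\min_i|x-x_i|,\qquad h=\max_{\X}d_X,\qquad q_i=\min_{j\ne i}|x_i-x_j| .
\]
Thus $h$ is the fill distance. The midpoint between $x_i$ and its nearest neighbor shows that $q_i\le2h$.

For an integer $r\ge1$, let $\Pi_r$ be the space of polynomials of total degree less than $r$, and let
\[
 E(g;S)=\inf_{P\in\Pi_r}\|g-P\|_S .
\]
The letters $c,C$ denote positive constants that may change from line to line.

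\subsection{Cross-validation}

The master model $\hat s_n$ uses all the data, and the sub-model $\hat s_{n,-i}$ omits $(x_i,y_i)$. The LOO residuals are $\eps_i=\hat s_{n,-i}(x_i)-y_i$. The UP distribution \cite{up} at $x$ gives to $\hat s_{n,-i}(x)$ the weight
\[
 w_i(x)=\frac{1-e^{-|x-x_i|^2/\rho^2}}{\sum_j\big(1-e^{-|x-x_j|^2/\rho^2}\big)},\qquad \rho=\max_iq_i .
\]
Its variance is denoted by $\hat\sigma_n^2(x)$.

\subsection{Tame functions}

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^k$, called \emph{definable}, that contains the semialgebraic sets, is stable under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals \cite{vdd}. A function is definable if its graph is. A family with finitely many real parameters is definable if it is so jointly in the parameters and the variables. The structure is \emph{polynomially bounded} if every definable function on $\R$ is $O(t^N)$ at $+\infty$ for some $N$.

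\begin{definition}
A function $s:\X\to\R$ is tame if it is continuous and definable in a polynomially bounded o-minimal structure. A tame family is a family of continuous functions on $\X$ that is definable in such a structure.
\end{definition}

The main example is the structure of globally subanalytic sets. It contains the analytic functions restricted to compact boxes, and everything obtained from them by finitely many arithmetic operations, roots, compositions, branchings and minimizations over parameters. The five analytical test functions of \cite{up} are tame, and so are neural networks with ReLU or analytic activations.

\section{A universal error bound}\label{sec:univ}

\subsection{Overview}

We attach to each point a window whose size follows the local spacing of the design. Fix $r$, put $\theta=1/(16pr^2)$ and $A=9/\theta$, and define
\begin{equation}\label{eq:ell}
 \ell(x)=\max_{y\in\X}\Big\{A\,d_X(y)-\tfrac12|x-y|\Big\}.
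\end{equation}
This function is $\frac12$-Lipschitz and satisfies $0<\ell\le Ah$. We always assume $Ah\le1$.

For $0<u\le1$, let $W(x,u)\subset\X$ be the cube of side $u$ whose center is obtained by projecting each coordinate of $x$ on $[u/2,1-u/2]$. It increases with $u$, and
\[
 B(x,u/2)\cap\X\subset W(x,u)\subset B(x,u).
\]
The \emph{window} at $x$ is $W_x=W(x,\ell(x))$. For $y\in W_x$, Equation \eqref{eq:ell} gives $d_X(y)\le\theta\ell(x)/6$. Hence $X$ is $\theta/3$-dense in every window.

For a bounded function $g$ and a cube $Q$ that meets $X$, set
\[
 R_g(Q)=\|s-g\|_{X\cap Q}+E(g;Q).
\]
This quantity is computable from $g$ and the data.

\begin{theorem}\label{th:univ}
Let $s$ be tame and $r\ge1$. There exist $C,\eta,h_0>0$ such that the following holds for every design with $h\le h_0$ and every $x\in\X$.
\begin{itemize}
\item[(a)] If, for each $z\in\X$, the set $Y_z\subset X\cap W_z$ is $\theta$-dense in $W_z$, then
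\[
 E(s;W_x)\le C\sup_{|z-x|\le h^\eta}E(s;Y_z).
\]
\item[(b)] Every bounded function $g$ on $\X$ satisfies
\[
 |s(x)-g(x)|\le C\sup_{|z-x|\le h^\eta}R_g(W_z).
\]
\end{itemize}
The same $C$ can be used for all members of a tame family.
\end{theorem}

Nothing is assumed about the origin of $g$ or of the design. In particular, the design may have clusters and may depend on $s$ in any way.

\subsection{Illustrative example}

For an integer $k\ge2$, consider on $[0,1]^2$ the continuous semialgebraic function
\[
 s(a,b)=a\,\max\big(0,\,1-a^{-k}|b-\tfrac12|\big),\qquad s(0,b)=0 .
\]
It is a ridge of height $a$ and half-width $a^k$. Take a grid whose rows are at distance at least $h$ from the line $b=\frac12$. All responses with $a\le h^{1/k}$ vanish, so the ridge is invisible along a number of windows that tends to infinity. It becomes visible when $a$ is a constant multiple of $h^{1/k}$, and there it is higher than on the whole hidden part. This is the mechanism of Theorem \ref{th:univ}. Taking $g=0$ also shows that $\eta\le1/k$ is necessary. Thus $h^\eta$ cannot be replaced by a multiple of $h$, and $\eta$ must depend on $s$.

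\section{Kriging and kernel machines}\label{sec:krig}

\subsection{Surrogate models and designs}

Fix $\nu>0$ and a finite-dimensional space $\mathcal T$ of polynomials, possibly $\{0\}$. Let $k$ be the Mat\'ern kernel, whose Fourier transform is proportional to $(1+\|\omega\|_2^2)^{-\nu-p/2}$. For a range $\lambda>0$, let $H_\lambda$ be the reproducing kernel Hilbert space of $k_\lambda=k(\cdot/\lambda)$ on $\R^p$. Let $L:\R\to[0,\infty]$ be convex with $L(0)=0$.

A \emph{Mat\'ern kernel machine} is a model $\hat s_n=f+P$, where $(f,P)\in H_\lambda\times\mathcal T$ minimizes
\begin{equation}\label{eq:J}
 \tfrac12\|f\|_{H_\lambda}^2+\sum_{j}L\big(f(x_j)+P(x_j)-y_j\big).
\end{equation}
The sub-models use the same $\lambda$ and $L$. We assume that the minimizers exist and that the master model is unique. This is automatic if $\mathcal T=\{0\}$ and $L$ is lower semicontinuous, and also for universal kriging when $h$ is small. Interpolating kriging is the case $L=\infty$ off $0$. A quadratic loss gives kriging with a nugget, and an insensitive loss gives support vector regression.

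\begin{definition}
Let $0\le\gamma<1$ and $\Gamma\ge1$. A design is $(\gamma,\Gamma)$-graded if
\[
 d_X(y)\le\Gamma q_i\big(1+|y-x_i|/q_i\big)^\gamma\qquad\text{for all $y\in\X$ and all $i$.}
\]
It is $\Gamma$-quasi-uniform if this holds with $\gamma=0$.
\end{definition}

This is a version of the slow growth condition used for nonuniform kernel approximation by DeVore and Ron \cite{devore} and Hangelbroek \cite{hangelbroek}. With $\gamma$ close to $1$, the local spacing may range from $h$ down to a high power of $h$. Some condition against clusters is needed, since a point with a very close twin has a very small LOO residual.

\subsection{Results}

\begin{theorem}\label{th:loo}
Let $s$ be tame, and fix $\nu,\mathcal T,\gamma,\Gamma$ and $M\ge0$. There exist $C,\eta,h_0>0$ such that, for every $(\gamma,\Gamma)$-graded design with $h\le h_0$, every range $\lambda$ and every loss $L$,
\begin{equation}\label{eq:local}
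 |s(x)-\hat s_n(x)|\le C\max_i\,|\eps_i|\Big(1+\frac{|x-x_i|}{h^\eta}\Big)^{-M}\qquad\text{for all }x\in\X .
\end{equation}
In particular \eqref{eq:main} holds. The same $C$ can be used for all members of a tame family.
\end{theorem}

The constants do not depend on $\lambda$, $L$ or the design. All three may therefore be chosen from the data, and even chosen to make the residuals small. The next result concerns the mean squared residual, from which the cross-validated $Q^2$ coefficient is computed.

\begin{theorem}\label{th:l2}
Let $s$ be continuous and globally subanalytic, and fix $\nu,\mathcal T,\Gamma$. There exist $C,h_0>0$ such that, for every $\Gamma$-quasi-uniform design with $h\le h_0$, every $\lambda$ and every $L$,
\[
 \int_\X(s-\hat s_n)^2\le\frac Cn\sum_{i=1}^n\eps_i^2 .
\]
\end{theorem}

We now turn to the UP variance itself. The symbol $\asymp$ means that each side is at most a constant times the other.

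\begin{theorem}\label{th:up}
Let $s$ be tame, and fix $\nu,\mathcal T,\Gamma$. For interpolating kriging, uniformly over all $\Gamma$-quasi-uniform designs with $h$ small enough and all $\lambda\ge h$,
\[
 \sqrt n\,\max_\X\hat\sigma_n\;\asymp\;\max_i|\eps_i|\;\asymp\;\max_i\|s-\hat s_{n,-i}\|_\X ,
\]
and $\|s-\hat s_n\|_\X\le C\sqrt n\,\max_\X\hat\sigma_n$.
\end{theorem}

Thus the largest UP standard deviation determines the true uniform error of the worst sub-model up to a constant, provided that it is multiplied by the jackknife factor $\sqrt n$. This factor does not change the maximizers of $\hat\sigma_n$, but it is absent from the band $\hat s_n\pm3\hat\sigma_n$ displayed in \cite{up}.

Finally, polynomial boundedness is exactly the right hypothesis among o-minimal structures.

\begin{proposition}\label{pr:sharp}
Let $\mathcal S$ be an o-minimal structure. Inequality \eqref{eq:main} holds, in the sense of Theorem \ref{th:loo}, for all continuous functions definable in $\mathcal S$ if and only if $\mathcal S$ is polynomially bounded. Otherwise it already fails for $p=1$, the kernel $e^{-|x|}$ and equispaced designs.
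\end{proposition}

\section{Sequential refinement}\label{sec:ref}

\subsection{Local surrogate models}

In this section the surrogate is fitted window by window, as in moving neighborhood kriging. A \emph{patch} is a subset $Y$ of $\X$ that is $\theta$-dense in $\X$ and whose points are at distance at least $\theta/3$ from each other. Consider any rule that produces a master model and LOO sub-models on $\X$ from a patch $Y$ and values $v:Y\to\R$. Let $\hat\sigma$ be its UP standard deviation.

\begin{definition}
The rule is regular of order $r$ if there is $\Lambda\ge1$ such that, for all $(Y,v)$:
\begin{itemize}
\item[(i)] for each $P\in\Pi_r$, the master model and the sub-models are within $\Lambda\|v-P\|_Y$ of $P$ on $\X$;
\item[(ii)] $E(v;Y)\le\Lambda\sup_\X\hat\sigma$.
\end{itemize}
\end{definition}

The rule need not be linear or interpolating.

\begin{proposition}\label{pr:reg}
Least squares regression on $\Pi_r$ is regular of order $r$. So is universal kriging with trend $\Pi_r$ and any continuous, strictly positive definite kernel.
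\end{proposition}

Given a design of size $n$ and a point $x$, rescale $W_x$ to $\X$ and keep a maximal $\theta/3$-separated subset of its design points. This subset is a patch, because $X$ is $\theta/3$-dense in $W_x$. We apply a regular rule to it. Let $\tilde s_n(x)$ be the master prediction at $x$, and let $U_n(x)$ be the supremum of the UP standard deviation over the window.

\subsection{The algorithm and its optimality}

\begin{algorithm}\label{algo}
Start from any design with $Ah\le1$. When the design has $n$ points, add one point as follows.
\begin{itemize}
\item[(1)] If $n$ is a perfect square, add a maximizer of $d_X$.
\item[(2)] Otherwise, choose $x$ with $U_n(x)\ge\frac12\sup_\X U_n$, and add a point $y$ that attains the maximum in \eqref{eq:ell} for this $x$.
\end{itemize}
\end{algorithm}

Step (2) fills the hole that determines the size of the most uncertain window. Step (1) replaces the distance penalty of the UP-SMART criterion of \cite{up} and uses a vanishing share of the budget. Our benchmark is the best approximation by $N$ overlapping polynomial pieces, placed with full knowledge of $s$:
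\[
 \mathcal E_N(s)=\inf\Big\{\max_{j\le N}E\big(s;B(z_j,2a_j)\cap\X\big):\ z_j\in\X,\ a_j>0,\ \X\subset\bigcup_{j\le N}B(z_j,a_j)\Big\}.
\]

\begin{theorem}\label{th:opt}
Let $c_0=\frac12(4A)^{-p}$. For every tame $s$ and every regular rule of order $r$, there is $C$ such that Algorithm \ref{algo} satisfies, for all large $n$,
\[
 \|s-\tilde s_n\|_\X\le C\sup_\X U_n\le C^2\,\mathcal E_{\lfloor c_0n\rfloor}(s).
\]
Conversely, every design of $N$ points with $Ah\le1$ satisfies $\sup_xE(s;W_x)\ge\mathcal E_N(s)$.
\end{theorem}

The comparison holds for each individual function. For instance, let $s(x)=\|x-a\|_2^\alpha$ with $a\in\X$ and $\alpha\in(0,1)$ rational. Quasi-uniform designs leave a window error of order $n^{-\alpha/p}$. Cubes graded towards $a$ give $\mathcal E_N(s)=O(N^{-r/p})$, so the algorithm attains $n^{-r/p}$ without knowing $a$ or $\alpha$.

\section{Optimization and inversion}\label{sec:opt}

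The unknown constants of Theorem \ref{th:loo} can be absorbed in a logarithm. For a fixed $M\ge0$, define the computable half-width
\[
 b_n(x)=|\log h|\,\max_i|\eps_i|\big(1+|x-x_i|\,|\log h|\big)^{-M}.
\]

\begin{corollary}\label{co:band}
Let $s$ be tame and fix $\nu$ and $\mathcal T$. Take any sequence of $(\gamma,\Gamma)$-graded designs with $h\to0$, and Mat\'ern kernel machines with arbitrary ranges and losses. For all large $n$ we have $|s-\hat s_n|\le b_n$ on $\X$. Consequently,
\[
 \min_\X(\hat s_n-b_n)\le\min_\X s\le\min_iy_i ,
\]
and, for all thresholds $T$ at once,
\[
 \{\hat s_n-b_n\ge T\}\subset\{s\ge T\}\subset\{\hat s_n+b_n\ge T\}.
\]
\end{corollary}

These enclosures are therefore wrong only finitely often, whichever sampling criterion produced the designs. In the setting of Theorem \ref{th:up}, the largest half-width is at most $C|\log h|$ times the true error of the worst sub-model.

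\section{Conclusion}\label{sec:conc}

For tame functions, cross-validation bounds the true error of a surrogate without any probabilistic assumption, and it can drive a design that is optimal for each function up to constants.

The results have limits. The constants are not explicit, and the windows contain very many points in high dimension. The threshold $h_0$ must depend on $s$ and cannot be read from the data, because a semialgebraic bump can vanish on any given design. Theorem \ref{th:univ} covers every surrogate, but the passage to cross-validation is proved only for Mat\'ern kernel machines and regular local rules. Theorem \ref{th:opt} compares with isotropic pieces only. We do not know whether it has an analogue for a single global kriging model, or whether Theorem \ref{th:loo} holds for tensor product kernels.

\section{Proofs}\label{sec:proofs}

\subsection{Tools}

We use the following standard facts from \cite{vdd}.
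\begin{itemize}
\item Sets and functions described by first-order formulas in definable objects are definable. One can choose an element definably in each member of a definable family of nonempty sets.
\item A bounded definable function of $t>0$ has a limit at $0$, and has constant sign near $0$.
\item A definable set is a finite union of $C^r$ cells, on which a given definable function may be assumed $C^r$. The frontier of a definable set has smaller dimension than the set. In particular, a definable set with empty interior has measure zero.
\item In a definable family of sets, the number of connected components is bounded, and the relation of lying in the same component is definable. Both follow from the trivialization theorem \cite[Ch.~9]{vdd}.
\end{itemize}
We also use three further results.
\begin{itemize}
\item[(T1)] \cite[Prop.~5.2]{millerpow} Let $a(\mu,t)>0$ be definable in a polynomially bounded structure. There is a finite set of exponents such that, for each $\mu$, we have $a(\mu,t)\sim c(\mu)t^\alpha$ as $t\to0^+$, with $c(\mu)>0$ and $\alpha$ in this set. In particular, a definable function that tends to $0$ is $O(t^\alpha)$ for some $\alpha>0$, and tame functions are H\"older continuous.
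\item[(T2)] \cite{millerexp} The exponential is definable in every o-minimal structure that is not polynomially bounded.
\item[(T3)] \cite{clr} If $G(x,u)\ge0$ is bounded and globally subanalytic, then $\int_\X G(x,u)\,dx$ is a polynomial in globally subanalytic functions of $u$ and their logarithms. By Puiseux expansion, as $u\to0^+$ it is either identically zero or equivalent to $cu^\alpha|\log u|^\beta$ with $\beta\ge0$.
\end{itemize}

On a cube $Q$ of side $u$, Markov's inequality gives $\|\partial_jP\|_Q\le2r^2u^{-1}\|P\|_Q$ when $\deg P\le r$. Hence $P$ varies by at most $\|P\|_Q/2$ on a subcube of side $4\theta u$, and
\begin{equation}\label{eq:norming}
 \|P\|_Q\le2\|P\|_{Y}\qquad\text{if $\deg P\le r$ and $Y\subset Q$ is $4\theta$-dense in $Q$.}
\end{equation}

The next lemma is a standard tube estimate.

\begin{lemma}\label{le:vol}
For each definable family of subsets of $\X$ there is $N$ such that any member containing no cube of side $\delta$ has volume at most $N\delta$.
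\end{lemma}

\begin{proof}
Let $S_0$ be the member. Put $S_j=\{x:x+[0,\delta]\mathbf e_j\subset S_{j-1}\}$, where $\mathbf e_j$ is the $j$th basis vector. Then $S_p=\emptyset$. The sets $S_j$ belong to a definable family, so they meet each axis-parallel line in at most $N'$ points and intervals. By Fubini's theorem $\vol(S_{j-1}\setminus S_j)\le N'\delta$. Sum over $j$.
\end{proof}

\subsection{The universal bound}

For a cube $Q$ of side $u$, define the \emph{visible error}
\[
 V(g;Q)=\inf_{P\in\Pi_r}\ \sup_{Q'}\ \inf_{Q'}|g-P| ,
\]
where $Q'$ ranges over the subcubes of $Q$ of side $\theta u$. It is homogeneous in $g$, and it is unchanged by rescaling the cube or by adding an element of $\Pi_r$ to $g$. It depends definably on $Q$ when $g$ is definable. By construction,
\begin{equation}\label{eq:visible}
 V(g;Q)\le E(g;Y)\qquad\text{whenever $Y\subset Q$ is $\theta$-dense in $Q$.}
\end{equation}
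Lemma \ref{le:key} will show that every error of a tame function is visible at some smaller scale. Lemma \ref{le:path} will then carry it to the scale of the design.

\begin{lemma}\label{le:flat}
Let $(g_t)$, for small $t>0$, be a definable family of functions on $\X$ with $|g_t|\le2$. Assume that $V(g_t;Q)\to0$ as $t\to0$ for every cube $Q\subset\X$ of side at most $1/2$. Then $g_t$ converges almost everywhere to an element of $\Pi_r$.
\end{lemma}

\begin{proof}
The pointwise limit $g$ exists and is definable, and so is
\[
 \omega(x)=\limsup_{y\to x,\ t\to0}|g_t(y)-g(y)| ,
\]
where $y=x$ is allowed. We claim that $\{\omega>0\}$ has empty interior. Otherwise some definable set $\{\omega>1/m\}$ has positive measure, and so contains a ball. This ball is covered by the definable sets $\{y:|g_t(y)-g(y)|\le1/m\text{ for all }t<1/j\}$, $j\ge1$. One of them has an interior point in the open ball, and there $\omega\le1/m$, a contradiction.

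So there is a closed definable set $Z\supset\partial\X$ of dimension less than $p$, off which $g$ is $C^r$ and the convergence is locally uniform.

Let $Q$ be a cube of side $u\le1/2$. Let $Q_1,Q_2\subset Q\setminus Z$ be cubes of side at least $u/4$, and let $P_1,P_2$ be polynomials of degree at most $r$. Then
\begin{equation}\label{eq:two}
 \inf_{P\in\Pi_r}\max_{j=1,2}\|P_j-P\|_{Q_j}\le2\max_{j=1,2}\|P_j-g\|_{Q_j}.
\end{equation}
Indeed, let $\delta>0$. For small $t$ we have $|g_t-g|<\delta$ on $Q_1\cup Q_2$, and there is $P\in\Pi_r$ such that $\{|g_t-P|<\delta\}$ is $\theta$-dense in $Q$. This set is $4\theta$-dense in $Q_j$, so \eqref{eq:norming} gives $\|P_j-P\|_{Q_j}\le2\|P_j-g\|_{Q_j}+4\delta$.

First take $x\notin Z$. Apply \eqref{eq:two} with $Q_1=Q_2=Q$ centered at $x$, and with $P_1=P_2$ the Taylor polynomial of $g$ of degree $r$ at $x$. As $u\to0$ the right side is $o(u^r)$. The left side is a constant times $u^r$, and the constant is positive unless the terms of degree $r$ vanish. So all derivatives of $g$ of order $r$ vanish off $Z$. On each component of $\X\setminus Z$, the function $g$ therefore agrees with an element of $\Pi_r$.

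Next, there is a closed definable set $Z'$ of dimension at most $p-2$, empty if $p=1$, such that $Z$ is a $C^1$ hypersurface near each point of $Z\setminus Z'$. Let $z$ be such a point in $(0,1)^p$, with normal vector $\xi$. Let $P_1,P_2\in\Pi_r$ represent $g$ on the two sides of $Z$ near $z$. A cube $Q$ of side $u$ centered at $z$ has two opposite corner subcubes of side $u/4$ on which $\pm\,\xi\cdot(y-z)\ge\frac u4\sum_j|\xi_j|$. For small $u$ they lie on opposite sides of $Z$. The right side of \eqref{eq:two} then vanishes, so $P_1=P_2$.

The polynomial that represents $g$ is thus locally constant on $(0,1)^p\setminus Z'$, and this set is connected.
\end{proof}

\begin{lemma}\label{le:key}
For each tame family there is $C$ with the following property. For every member $s$, every cube $Q\subset\X$ contains a cube $Q'$ of at most half its side with $E(s;Q)\le C\,V(s;Q')$.
\end{lemma}

\begin{proof}
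Suppose not. For each $t\in(0,1)$, choose definably a member and a cube for which $C=1/t$ fails, together with a best polynomial approximation. Subtract this polynomial, rescale the cube to $\X$ and normalize. We obtain a definable family of continuous functions with $\|g_t\|_\X=E(g_t;\X)=1$, and with $V(g_t;Q)\le t$ for all cubes of side at most $1/2$.

Subtract the limit given by Lemma \ref{le:flat}. Now $g_t\to0$ almost everywhere and $1\le\|g_t\|_\X\le2$. After a change of sign, we may assume that $\max g_t\ge1$ for all small $t$.

For $\mu\in(0,1)$, let $a(\mu,t)$ be the supremum of the sides of the cubes contained in $\{g_t>\mu\}$. It is definable, and it is positive by continuity. It tends to $0$ with $t$, since $\vol\{g_t>\mu\}$ does. By (T1), two levels $\mu_1<\mu_2$ share the same exponent. Hence there is $c\in(0,1]$ such that
\[
 a(\mu_2,t)\ge c\,a(\mu_1,t)\qquad\text{for small }t .
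\]

Fix $K>2$. For small $t$, choose definably a cube in $\X$ of side $Ka(\mu_1,t)$ that contains a cube of side $c\,a(\mu_1,t)/2$ on which $g_t>\mu_2$. Let $f_t$ be the restriction of $g_t$ to the larger cube, rescaled to $\X$. By Lemma \ref{le:flat}, $f_t$ converges almost everywhere to some $P_K\in\Pi_r$ with $\|P_K\|_\X\le2$.

Since $\vol\{f_t>\mu_2\}\ge(c/2K)^p$, we have $\max P_K\ge\mu_2$. By Markov's inequality, $P_K>\mu_1$ on a cube whose side $\kappa>0$ depends only on $p$, $r$ and $\mu_2-\mu_1$. Fatou's lemma gives
\[
 \liminf_{t\to0}\vol\{f_t>\mu_1\}\ge\kappa^p .
\]
On the other hand, $\{f_t>\mu_1\}$ contains no cube of side $2/K$. It belongs to the definable family of all rescaled intersections of the sets $\{g_t>\mu_1\}$ with cubes, and this family does not depend on $K$. Lemma \ref{le:vol} gives $\kappa^p\le2N/K$, which is false for large $K$.
\end{proof}

\begin{lemma}\label{le:path}
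Let $s$ be tame and put $\Phi(z,v)=V(s;W(z,v))$ on $\X\times(0,1]$. There exist $\eta',u_0>0$ with the following property. If $0<u'\le u\le u_0$ and $\Phi(x,u')>0$, then the connected component of $(x,u')$ in
\[
 \big\{(z,v):\ |z-x|\le u^{\eta'},\ \Phi(z,v)\ge\Phi(x,u')\big\}
\]
contains a point with $v\ge u$.
\end{lemma}

\begin{proof}
Fix a cube $Q\subset\X$. Decompose the graph $\{(t,z,v):z\in Q,\ t=\Phi(z,v)\}$ into cells, with $t$ as the first coordinate. Each cell projects on the $t$-axis to a point or an open interval. Choose $t_0>0$ smaller than all the positive points and endpoints so obtained. A cell that meets $\{0<t\le t_0\}$ then projects to an interval $I\supset(0,t_0]$. Such a cell is homeomorphic to $I\times(0,1)^j$, for some $j\ge0$, by a map that preserves $t$. So its part over any $[t,t_0]$, with $0<t\le t_0$, is connected.

As $s$ is uniformly continuous, there is $u_Q>0$ such that $\Phi(z,v)<t_0$ whenever $v\le u_Q$. Let $x\in Q$ and $u'\le u_Q$, with $t=\Phi(x,u')>0$. Projecting the part over $[t,t_0]$ of the cell of $(t,x,u')$ gives a connected subset of $\{z\in Q,\ \Phi\ge t\}$. It contains $(x,u')$ and a point where $\Phi=t_0$. At that point $v>u_Q$.

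Let $\delta(u)$ be the infimum of the radii that can replace $u^{\eta'}$ in the statement, for all $x$ and all $u'\le u$. Covering $\X$ by finitely many small cubes $Q$ shows that $\delta(u)\to0$ as $u\to0$. The function $\delta$ is definable, because connected components are definable in families. By (T1), $\delta(u)<u^{\eta'}$ for some $\eta'>0$ and all small $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:univ}]
Put $\eta=\frac12\min(\eta',1)$. Take $h_0$ so small that $Ah\le u_0$ and $Ah+(Ah)^{\eta'}\le h^\eta$ for $h\le h_0$.

(a) We may assume $e=E(s;W_x)>0$. Lemma \ref{le:key} gives a cube in $W_x$, with center $x'$ and side $u'\le\ell(x)/2$, such that $\Phi(x',u')\ge e/C$. Since $|x'-x|\le\ell(x)$ and $\ell$ is $\frac12$-Lipschitz, we have $u'\le\ell(x')$.

Apply Lemma \ref{le:path} at $(x',u')$ with $u=Ah$. On the connected set that it provides, the continuous function $v-\ell(z)$ is nonpositive at $(x',u')$ and nonnegative at a point with $v\ge Ah$. So it vanishes at some point $(z,\ell(z))$. Then $|z-x|\le h^\eta$, and by \eqref{eq:visible},
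\[
 e/C\le\Phi(z,\ell(z))=V(s;W_z)\le E(s;Y_z).
\]
The constant $C$ is that of Lemma \ref{le:key}.

(b) Let $P,P'\in\Pi_r$ be best approximations of $s$ and $g$ on $W_x$. By \eqref{eq:norming}, $\|P-P'\|_{W_x}\le2E(s;W_x)+2R_g(W_x)$. Hence
\[
 \|s-g\|_{W_x}\le3E(s;W_x)+3R_g(W_x).
\]
Now use (a) with $Y_z=X\cap W_z$, and note that $E(s;X\cap W_z)\le R_g(W_z)$.
\end{proof}

\subsection{Kernel machines}

The next lemma bounds $R_{\hat s_n}$ by the residuals. Its first step extends to convex losses a consequence of Dubrule's formula \cite{dubrule}. Its second step is a kernel estimate of the type used in \cite{devore,hangelbroek}. The order $r$ is free here and will be taken much larger than $\nu$.

\begin{lemma}\label{le:kernel}
Let $r>2\nu$ and $\mathcal T\subset\Pi_r$. Let $Q\subset\X$ be a cube of side $u$ that meets $X$. For $z\in Q$ put $T_i=1+|z-x_i|/u$. Every Mat\'ern kernel machine satisfies
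\[
 R_{\hat s_n}(Q)\le C\sum_i|\eps_i|\,(1+u/q_i)^{2\nu}\,T_i^{2\nu-r},
\]
where $C$ depends only on $p,\nu,r$.
\end{lemma}

\begin{proof}
\emph{Step 1: the coefficients.} By the representer theorem, $\hat s_n=\sum_jc_jk_\lambda(\cdot-x_j)+P$. Fix $i$, and write $g=\hat s_n$, $g'=\hat s_{n,-i}$ and $\Delta=g'(x_i)-g(x_i)$. Let $J$ be the functional \eqref{eq:J} without its $i$th loss term.

The value $g(x_i)$ lies between $y_i$ and $g'(x_i)$. Otherwise a small move from $g$ towards $g'$ would bring this value closer to $y_i$. By convexity it would increase neither $J$ nor the $i$th loss, which contradicts uniqueness. Therefore
\begin{equation}\label{eq:between}
 |g(x_i)-y_i|\le|\eps_i|,\qquad|\Delta|\le|\eps_i| .
\end{equation}

Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)^p$ with $\psi(0)=1$. Put $a=\min(q_i,\lambda)$ and $\varphi=\psi((\cdot-x_i)/a)$. Up to a fixed factor, $\|f\|_{H_\lambda}$ is the Sobolev norm of $f(\lambda\,\cdot)$ of order $\nu+p/2$. So $\|\varphi\|^2\le C(\lambda/a)^{2\nu}$, where the norm is that of $H_\lambda$. The function $\varphi$ equals $1$ at $x_i$ and vanishes at the other design points. Hence, for all real $\tau$,
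\[
 J(g+\tau\varphi)=J(g)+\tau c_i+\tfrac12\tau^2\|\varphi\|^2,\qquad
 J(g'+\tau\varphi)=J(g')+\tfrac12\tau^2\|\varphi\|^2 .
\]
The functions $g$ and $g'-\Delta\varphi$ agree at $x_i$. The optimality of $g$, followed by that of $g'$, gives
\[
 J(g)\le J(g')+\tfrac12\Delta^2\|\varphi\|^2\le J(g)-\frac{c_i^2}{2\|\varphi\|^2}+\tfrac12\Delta^2\|\varphi\|^2 .
\]
Thus
\begin{equation}\label{eq:coef}
 |c_i|\le|\Delta|\,\|\varphi\|^2\le C|\eps_i|\big(\lambda/\min(q_i,\lambda)\big)^{2\nu}.
\end{equation}

\emph{Step 2: the kernel.} We show that
\begin{equation}\label{eq:kapprox}
 E\big(k_\lambda(\cdot-x_i);Q\big)\le C\big(\min(u,\lambda)/\lambda\big)^{2\nu}\,T_i^{2\nu-r}.
\end{equation}
By scaling, take $\lambda=1$. With $G(x)=e^{-\|x\|_2^2/4}$, we have the representation
\[
 k(x)=c\int_0^\infty v^{2\nu-1}e^{-v^2}G(x/v)\,dv .
\]
Let $\delta$ be the distance from $x_i$ to $Q$. Approximate by a Taylor polynomial if $v\ge u$, and by $0$ if $v<u$. The rapid decay of $G$ and its derivatives gives
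\[
 E\big(G((\cdot-x_i)/v);Q\big)\le C\Big(\frac{\min(u,v)}{v+\delta}\Big)^r\le C\Big(\frac{u}{u+\delta+v}\Big)^r .
\]
We integrate this in two ways. Dropping $e^{-v^2}$ gives the bound $Cu^{2\nu}(1+\delta/u)^{2\nu-r}$. Dropping $v$ from the denominator gives $C(1+\delta/u)^{-r}$. As $T_i\le2(1+\delta/u)$, this proves \eqref{eq:kapprox}.

Multiply \eqref{eq:coef} by \eqref{eq:kapprox}, use $\min(u,\lambda)/\min(q_i,\lambda)\le1+u/q_i$, and sum over $i$. This bounds $E(\hat s_n;Q)$. The term $\|s-\hat s_n\|_{X\cap Q}$ is bounded by \eqref{eq:between}, since $T_i\le2$ when $x_i\in Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loo} and Corollary \ref{co:band}]
Put $b=\gamma/(1-\gamma)$. Choose $r\ge(2\nu+p)(1+b)+M+1$ with $\mathcal T\subset\Pi_r$. Fix $z$, and write $\ell=\ell(z)$ and $T_i=1+|z-x_i|/\ell$. We claim that
\begin{equation}\label{eq:graded}
 \ell/q_i\le CT_i^{\,b}.
\end{equation}
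We may assume $q_i\le\ell$. Let $y$ attain the maximum in \eqref{eq:ell} at $z$, and put $w=Ad_X(y)=\ell+|y-z|/2$. Then $q_i+|y-x_i|\le2w+|z-x_i|\le2wT_i$. The grading condition gives $w\le A\Gamma q_i^{1-\gamma}(2wT_i)^\gamma$. Since $\ell\le w$, the claim follows.

By \eqref{eq:graded}, the points with $T_i\le t$ are $c\ell t^{-b}$-separated, and they lie in $B(z,t\ell)$. Their number is at most $Ct^{p(1+b)}$. Summing over dyadic $t$ gives $\sum_iT_i^{-p(1+b)-1}\le C$. Lemma \ref{le:kernel} now yields
\[
 R_{\hat s_n}(W_z)\le C\sum_i|\eps_i|\,T_i^{2\nu(1+b)-r}\le C\max_i|\eps_i|\,T_i^{-M}.
\]
If $|z-x|\le h^\eta$, then $1+|x-x_i|/h^\eta\le2T_i$, because $\ell\le Ah\le h^\eta$. So Theorem \ref{th:univ}(b) gives \eqref{eq:local}.

The corollary follows, since $C\le|\log h|\le h^{-\eta}$ for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:l2}]
The proof uses a telescoping argument of Campanato type. Choose $r>2\nu+p$ with $\mathcal T\subset\Pi_r$. By Lemma \ref{le:vol} there is $\theta'\le\theta$ with the following property: if $P\in\Pi_r$ and a set $\{|s-P|\le t\}$ is $\theta'$-dense in a cube, then it fills a fraction at least $1-2^{-p-2}$ of that cube. In this proof we define $V$ and $\Phi$ with $\theta'$ in place of $\theta$. The infimum over $P$ in $V$ is attained, since the function minimized is continuous, and is coercive by \eqref{eq:norming}. We also use the Remez inequality \cite{remez}: $\|P\|_Q\le C\|P\|_S$ if $P\in\Pi_r$ and $S\subset Q$ fills at least half of $Q$.

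Put $u=2h/\theta'$, so that $X$ is $\theta'$-dense in every cube of side $u$ in $\X$. Fix $x$. For $j\ge0$ write $Q_j=W(x,2^{-j}u)$ and $\Phi_j=\Phi(x,2^{-j}u)$, and let $P_j$ attain $\Phi_j$. Then $|P_j-P_{j+1}|\le\Phi_j+\Phi_{j+1}$ on at least half of $Q_{j+1}$. Therefore
\[
 |P_j(x)-P_{j+1}(x)|\le C(\Phi_j+\Phi_{j+1}).
\]
The Remez inequality for $P_j-s(x)$ and the continuity of $s$ show that $P_j(x)\to s(x)$.

Let $R(x)=R_{\hat s_n}(Q_0)$, and let $P'$ be a best approximation of $\hat s_n$ on $Q_0$. Then $|s-P'|\le R(x)$ on $X\cap Q_0$. Hence $\Phi_0\le R(x)$, and $|P_0-P'|\le2R(x)$ on at least half of $Q_0$. Altogether,
\begin{equation}\label{eq:tele}
 |s(x)-\hat s_n(x)|\le CR(x)+C\sum_{j\ge0}\Phi(x,2^{-j}u).
\end{equation}

Let $F(v)=\|\Phi(\cdot,v)\|_{L^2(\X)}$. By (T3), either $F$ vanishes near $0$, or $F(v)\sim cv^\alpha|\log v|^\beta$. In the second case $\alpha>0$, because $s$ is H\"older continuous. In both cases $\sum_jF(2^{-j}u)\le CF(u)$ for small $u$. Since $\Phi_0\le R$, Equation \eqref{eq:tele} gives $\|s-\hat s_n\|_{L^2}\le C\|R\|_{L^2}$.

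Finally, put $T_i=1+|x-x_i|/u$. Quasi-uniformity gives $u/q_i\le C$, $\sum_iT_i^{2\nu-r}\le C$ and $u^p\le C/n$. By Lemma \ref{le:kernel} and the Cauchy--Schwarz inequality, $R(x)^2\le C\sum_i\eps_i^2T_i^{2\nu-r}$. The integral of the right side is at most $Cu^p\sum_i\eps_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
We start with a stability estimate, following De Marchi and Schaback \cite{demarchi}. Put $m=\nu+p/2$ and $\beta=\frac12\min(\nu,1)$, and choose $r>m$ with $\mathcal T\subset\Pi_r$. Let $g=f+P$ be the kriging interpolant of values $v_j$ with $\sum_jv_j^2\le1$.

The bumps $\psi(\Gamma(\cdot-x_j)/h)$ have disjoint supports, and their combination with coefficients $v_j$ interpolates these values. In the variable $\Gamma x/h$ it has bounded Sobolev norm of order $\lceil m\rceil$. As $f$ has minimal norm and $\lambda\ge h$, we get $\|f\|_{H_\lambda}^2\le C(\lambda/h)^{2\nu}$. By scaling, the Sobolev seminorm of order $m$ of $f(h\,\cdot)$ is at most $C$.

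Let $Q\subset\X$ be a cube of side $2h/\theta$. By the Bramble--Hilbert lemma \cite{dupont} and the Sobolev embedding, $g$ is the sum on $Q$ of an element of $\Pi_r$ and a function with bounded $C^\beta$ norm in the variable $x/h$. The polynomial is bounded on $X\cap Q$, hence on $Q$ by \eqref{eq:norming}. With Markov's inequality we conclude that $|g|\le C$, and that $|g(x)-g(x')|\le C(|x-x'|/h)^\beta$ for $|x-x'|\le h$. For the Lagrange functions $\chi_j$ of the kriging interpolant, this gives
\begin{equation}\label{eq:lagrange}
 \sum_j\chi_j(x)^2\le C,\qquad|\chi_j(x)-\chi_j(x')|\le C(|x-x'|/h)^\beta .
\end{equation}

The sub-model $\hat s_{n,-j}$ is the interpolant of its own values on $X$, so $\hat s_{n,-j}=\hat s_n+\eps_j\chi_j$. Let $\eps=\max_j|\eps_j|=|\eps_i|$. By \eqref{eq:lagrange} and Theorem \ref{th:loo},
\[
 \eps\le\max_j\|s-\hat s_{n,-j}\|_\X\le\|s-\hat s_n\|_\X+C\eps\le C\eps .
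\]

For any $x$, at most one design point is closer to $x$ than $h/(2\Gamma)$. Since $\rho\le2h$, all weights are at most $C/n$. Hence $\hat\sigma_n^2(x)\le\sum_jw_j(x)\eps_j^2\chi_j(x)^2\le C\eps^2/n$.

For the converse, take $x\in\X$ with $|x-x_i|=\kappa h$, where $\kappa\le1/(2\Gamma)$ is a small constant. By \eqref{eq:lagrange}, $\chi_i(x)\ge3/4$ and $|\chi_j(x)|\le1/4$ for $j\ne i$. So two of the sub-model predictions at $x$ differ by at least $\eps/2$. All design points are at distance at least $\kappa h$ from $x$, so all weights are at least $c/n$. Hence $\hat\sigma_n^2(x)\ge c\eps^2/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
One direction is Theorem \ref{th:loo}. If $\mathcal S$ is not polynomially bounded, then by (T2) it defines the continuous function
\[
 s(x)=1/\log\big(e/|x-\tfrac12|\big),\qquad s(\tfrac12)=0 .
\]
Take $n$ even, $x_i=(i-\frac12)/n$, and interpolating kriging with kernel $e^{-|x|}$ and no trend. By the Markov property,
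\[
 \hat s_{n,-i}(x_i)=\frac{y_{i-1}+y_{i+1}}{2\cosh(1/n)}\qquad(1<i<n),
\]
and at the two ends the prediction is $e^{-1/n}$ times the neighboring response. We have $y_{n/2}=y_{n/2+1}$, and $|s'(x)|\le Cn/\log^2n$ when $|x-\frac12|\ge1/(2n)$. So $\max_i|\eps_i|=O(1/\log^2n)$. But the error at $\frac12$ is $y_{n/2}/\cosh(1/(2n))\sim1/\log n$.
\end{proof}

\subsection{Sequential refinement}

\begin{proof}[Proof of Proposition \ref{pr:reg}]
Patches have bounded cardinality, and those of a given cardinality form a compact set. A patch with one point removed is still $4\theta$-dense, so it is unisolvent for $\Pi_r$ by \eqref{eq:norming}. For both rules, the master model and the sub-models are linear in $v$, exact on $\Pi_r$ and continuous in $Y$. This gives (i).

The map $v\mapsto\sup_\X\hat\sigma$ is a seminorm that vanishes on $\Pi_r$ and depends continuously on $Y$. By compactness, (ii) follows if it vanishes only on $\Pi_r$. So assume $\hat\sigma\equiv0$. The weights are positive off $Y$, so all sub-models equal one continuous function $g$.

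For least squares, $g\in\Pi_r$, and the residuals $v-g$ sum to zero over $Y\setminus\{y\}$ for every $y\in Y$. So they all vanish. For kriging, each sub-model then interpolates all the data, so its coefficients solve the full kriging system. By uniqueness, every kernel coefficient of the master model is zero, and $v$ is the restriction of an element of $\Pi_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
Each point added in step (1) is at distance $h$ from all earlier points. As $\X$ is compact, $h\to0$.

Let $D_n=\sup_xE(s;W_x)$ for the design of size $n$. Windows shrink when points are added, so $D_n$ is nonincreasing. Property (i) gives
\[
 U_n(x)\le\Lambda E(s;W_x),\qquad\|s-\tilde s_n\|_\X\le(1+\Lambda)D_n .
\]
Theorem \ref{th:univ}(a), applied to the patches, and property (ii) give $D_n\le C_1\sup U_n$ for all $n\ge n_1$. It remains to bound $D_n$. We use a packing argument familiar from mesh generation \cite{ruppert}.

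Put $\tau=D_n/(2C_1\Lambda)$. At each step (2) performed on a design of size $m\in[n_1,n)$, the selected window satisfies
\[
 E(s;W_x)\ge U_m(x)/\Lambda\ge D_m/(2C_1\Lambda)\ge\tau .
\]
The added point $y$ satisfies $2Ad_X(y)=2\ell(x)+|x-y|$, so $W_x\subset B(y,2Ad_X(y))$.

Suppose that $\mathcal E_N(s)<\tau$, with $N=\lfloor c_0n\rfloor$, and take a cover that shows this. If $y\in B(z_j,a_j)$, then $2Ad_X(y)>a_j$, since otherwise $W_x\subset B(z_j,2a_j)$. So the points added in $B(z_j,a_j)$ during these steps are more than $a_j/(2A)$ apart. As $A$ is an integer, there are at most $(4A)^p$ of them. The number of such steps is then at most $(4A)^pN\le n/2$. But it is at least $n-n_1-\sqrt n$, a contradiction for large $n$. Hence $D_n\le2C_1\Lambda\,\mathcal E_N(s)$, which proves the first statement.

For the converse, take any design of $N$ points and a maximal family of disjoint balls $B(z_j,\ell(z_j)/20)$ with $z_j\in\X$. Each contains a design point, since $d_X\le\ell/A$. So there are at most $N$ of them. By maximality, each $x\in\X$ satisfies $|x-z_j|\le(\ell(x)+\ell(z_j))/20$ for some $j$. As $\ell$ is $\frac12$-Lipschitz, this implies $|x-z_j|\le\ell(z_j)/4$. The balls $B(z_j,\ell(z_j)/4)$ thus cover $\X$, and $B(z_j,\ell(z_j)/2)\cap\X\subset W_{z_j}$.
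\end{proof}

\end{document}
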